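# Harmonic probes: the exact memory cost of a projection-based uncertainty score

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched Lanczos compresses a $k$-dimensional subspace into roughly $k^2\varepsilon^{-2}$ numbers, from which the length of a query's projection can be read to within $\varepsilon$. We ask how many bits this guarantee really takes. For root-mean-square error $\varepsilon$ in high dimension, the answer is
$$(1+o(1))\,\frac{k}{4\varepsilon^2}\,\log_2\min\{k,\varepsilon^{-2}\}.$$
No data structure avoids the logarithm, although it disappears when the *squared* length is estimated. More generally, for large $k$ we find the exact leading constant for every continuous accuracy requirement. It is the value of a minimization over operator monotone functions.

## 1 Introduction

Low-rank uncertainty scores measure how much of a test gradient lies in the leading eigenspace of the Fisher matrix. An orthonormal basis $U\in\mathbb R^{p\times k}$ of that space is usually too large to keep. Miani, Beretta and Hauberg (2024) therefore store a sketch of it. Their two main lemmas show that $O(k^2\varepsilon^{-2})$ numbers, up to logarithms, determine $\|U^\top v\|\pm\varepsilon$ for a given unit vector $v$.

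Telling $\|U^\top v\|=0$ from $\|U^\top v\|\ge\varepsilon$ is a form of correlation testing, which takes $\Theta(k\varepsilon^{-2})$ bits (Sahasranand and Tyagi, 2020). A sketch has a harder job. It is built before the query arrives, so it must be accurate at every possible length. *What does each range of lengths cost, and can the same bits serve different ranges?*

**In this work**, we answer both questions, including the constants. There are two contributions.

1. We show that the guarantee above costs $\Theta(k\varepsilon^{-2}\log\min\{k,1/\varepsilon\})$ bits. In effect, each doubling of the length between $\varepsilon$ and $\min\{1,\varepsilon\sqrt k\}$ is paid for separately. This order is attained in polynomial time.
2. We find the cost of an arbitrary accuracy profile. The proof shows that the information held by any summary obeys a matrix inequality. By Loewner's theorem, the summary then does no better than a collection of Gaussian vectors.

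## 2 Background

### 2.1 The score and its summaries

For a Jacobian $\mathbf J\in\mathbb R^{t\times p}$, the local ensemble score (Madras et al., 2019), in the form used by Sketched Lanczos, is $\|\mathbf J\|_F^2-\|\mathbf JU\|_F^2$. It splits over the rows of $\mathbf J$, so we consider one unit vector $v$ and write
$$r=\|U^\top v\|,\qquad a=r^2,\qquad \mu=\min\{k,\varepsilon^{-2}\}.$$

**Definition 2.1 (Summary).** A summary consists of a random seed $R$, an encoder that maps $(U,R)$ to a word $M$ of a prefix-free binary code, and a decoder that maps $(M,R,v)$ to $\hat r\in[0,1]$. We set $\hat a=\hat r^2$. The *size* of the summary is $\ln2\cdot\sup_U\mathbb E|M|$, in nats.

Guarantees must hold for each fixed $U$ and $v$, over the randomness of $R$. The seed is not charged, and the encoder and decoder are arbitrary measurable maps.

### 2.2 Storing a random sample

**Theorem 2.2** (Harsha et al., 2010; for general spaces, Li and El Gamal, 2018). *Fix a distribution $Q$ on a Euclidean space. There are a seed and a decoder such that, for any $P$ with $D=\mathrm{KL}(P\|Q)<\infty$, an encoder knowing $P$ can make the decoder output an exact sample of $P$. The message is prefix-free, with expected length at most $D+2\ln(D+1)+O(1)$ nats.*

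We always take $Q$ to be standard Gaussian, and we call $D$ the *cost* of the sample. Costs of independent samples add.

### 2.3 Operator monotone functions

A function $g$ on $(0,1)$ is *operator monotone* if $A\preceq A'$ implies $g(A)\preceq g(A')$, for symmetric matrices of every size with spectra in $(0,1)$.

**Theorem 2.3** (Loewner, 1934; see Bhatia, 1997, Section V.4). *A function $g$ is operator monotone on $(0,1)$ if and only if it is differentiable and, for some finite positive measure $\nu$,*
$$g'(a)=\int_{[0,1]}\frac{\nu(dx)}{\ell_x(a)^2},\qquad \ell_x(a)=xa+(1-x)(1-a).$$

## 3 Method

### 3.1 Harmonic probes

We start with a summary holding a single vector. A *probe of strength* $\lambda\in(-1,\infty)\setminus\{0\}$ is a sample $z\sim\mathcal N(0,\mathbb I+\lambda UU^\top)$. The statistic $\xi=(\langle z,v\rangle^2-1)/\lambda$ has mean $a$ and variance
$$V_\lambda(a)=2(a+1/\lambda)^2.$$
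The cost of the probe does not depend on $p$:
$$\frac k2\big(\lambda-\ln(1+\lambda)\big)=k\int_0^1\frac{1-a}{V_\lambda(a)}\,da.\tag{1}$$
A strong probe costs about $k\lambda/2$, and its precision saturates once $\lambda>1/a$. Each strength is therefore economical at only one scale of $a$.

For large $a$ we also use a *frame*, which consists of independent vectors $z_i\sim\mathcal N(\beta U_i,\mathbb I)$, one per column $U_i$, with $\beta^2=2/\varepsilon^2$. It costs $k/\varepsilon^2$. Its statistic $(\sum_i\langle z_i,v\rangle^2-k)/\beta^2$ has mean $a$ and variance at most $V_{\rm fr}(a)=2\varepsilon^2(a+k\varepsilon^2)$.

Given independent unbiased statistics $\xi_j$ with variance bounds $V_j$, and an independent pilot estimate $\tilde a$, we combine them as
$$\bar a=\frac1{F(\tilde a)}\sum_j\frac{\xi_j}{V_j(\tilde a)},\qquad F=\sum_j\frac1{V_j}.\tag{2}$$

> **Algorithm 1: Harmonic probes**
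>
> **Input:** basis $U$, accuracy $\varepsilon$, integer $m$.
>
> 1. *Pilot.* Draw $m$ probes of strength $\varepsilon^{-2}$.
> 2. *Main batch.* Draw a probe of strength $1/(2j\varepsilon^2)$ for each $j=1,\dots,\lceil m\mu\rceil$. Add $m$ probes of strength $\varepsilon^{-2}$ and one frame.
> 3. Store all draws jointly using Theorem 2.2.
> 4. Given $v$, let $\tilde a$ be the mean pilot statistic, clipped to $[0,1]$.
> 5. Apply (2) to the main batch, clip to $[0,1]$, and return the square root.

**Theorem 3.1 (Cost of the length).**

*(a) As $\mu\to\infty$ and $p\varepsilon^2/k\to\infty$, the least size of a summary with $\mathbb E(\hat r-r)^2\le\varepsilon^2$ is*
$$(1+o(1))\,\frac{k\ln\mu}{4\varepsilon^2}.$$

*(b) For all $k\ge1$, $0<\varepsilon\le1/100$ and $p\ge k/\varepsilon^2$, the least size of a summary with $\Pr(|\hat r-r|\le\varepsilon)\ge2/3$ is $\Theta(k\varepsilon^{-2}\ln(2\mu))$. This order is attained with polynomially many arithmetic operations.*

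**Memory footprint.** The $j$-th probe of the main batch costs at most $k/(4j\varepsilon^2)$. The logarithm is the resulting harmonic sum.

**Time footprint.** The encoder of Theorem 2.2 takes exponential time. For part (b) we replace it by sign sketches, at the price of a constant factor in size.

### 3.2 Arbitrary accuracy profiles

An application may need more precision at some values of $a$ than at others. We describe this by a weight $w$ and define
$$C(w)=\inf\Big\{\int_0^1(1-a)\,g'(a)\,da\;:\;g\text{ operator monotone},\ g'\ge w\text{ on }(0,1)\Big\}.$$

**Theorem 3.2 (Cost of any profile).** *Fix a continuous $w:[0,1]\to[0,\infty)$. As $\varepsilon\to0$, $k\varepsilon^2\to\infty$ and $p\varepsilon^2/k\to\infty$, the least size of a summary with $w(a)\,\mathbb E(\hat a-a)^2\le\varepsilon^2$ is*
$$(C(w)+o(1))\,k/\varepsilon^2.$$

The upper bounds of both theorems are proved in Appendix A.

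### 3.3 No summary does better

Take any summary of size $B$. Let $X\in\mathbb R^{p\times k}$ be standard Gaussian. Run the encoder on an orthonormal basis $U$ of the column span of $X$, chosen as a function of that span alone.

Fix an integer $1\le n<k/2$ and put $b=B/(k-2n)$. We reveal a random number of columns of $X$ along with the message:
$$W=(\iota,M,R,X_1,\dots,X_\iota),$$
where $\iota$ is independent and uniform on $\{0,\dots,n-1\}$.

For a $d\times d$ matrix $0\preceq A\preceq\mathbb I$, form $d$ queries at once:
$$Y=\bar XA^{1/2}+Z(\mathbb I-A)^{1/2}.$$
Here $\bar X$ holds the last $d$ columns of $X$, and $Z$ is an independent standard Gaussian matrix. Note that $Y$ is itself standard Gaussian.

Let $\mathbb P_A$ be the law of $(W,Y)$, and let $\Phi(A)=\mathrm I(W;Y)$ be their mutual information. For $d=1$ we write $\mathbb P_a$ and $\phi(a)$. In that case the query $Y/\|Y\|$ has squared projection length close to $a$.

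**Lemma 3.3 (Information profile).** *For $d\le n+1$ the following hold.*

1. *If $(W,Y)\sim\mathbb P_A$ and $O$ has orthonormal columns, then $(W,YO)\sim\mathbb P_{O^\top AO}$.*
2. *If $A,H_1,H_2\succeq0$ and $A+H_1+H_2\preceq\mathbb I$, then*
$$\Phi(A+H_1+H_2)-\Phi(A+H_1)\ge\Phi(A+H_2)-\Phi(A)\ge0.$$
3. *The function $\phi$ is convex and nondecreasing, with $\phi(0)=0$ and $\phi(1)\le b$.*
4. *$0\le\Phi(A)-\operatorname{Tr}\phi(A)\le(d-1)\operatorname{Tr}(A)\,b/n$.*

Parts 2 and 4 will force $\phi'$ to be operator monotone in the limit. The next lemma says that accuracy forces curvature: error $\sigma$ requires roughly $\phi''\ge\sigma^{-2}$. Throughout, $\phi'$ is the right derivative.

**Lemma 3.4 (Accuracy forces curvature).** *Let $N\ge4$ be an integer, and let $[s,s+N\sigma]\subset(0,1)$ satisfy $2(s+N\sigma)b/n\le N^{-12}$. Suppose that some $T(W,Y)$ has $\mathbb E_a(T-a)^2\le\sigma^2$ for every $a$ in this interval. Then*
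$$\phi'(s+N\sigma)-\phi'(s)\ge(N-6)/\sigma.$$

Error $\varepsilon$ in $r$ corresponds to $\sigma\approx2\varepsilon\sqrt a$. Integrating $1/(4a\varepsilon^2)$ from $\varepsilon^2$ to $\mu\varepsilon^2$ then gives the constant in Theorem 3.1. The full proofs are in Appendix B.

## 4 Related work

**Sketches.** The guarantee we study is that of Miani et al. (2024). Andoni et al. (2016) study sketches of general positive semidefinite forms, whose size grows with the ambient dimension. Our polynomial-time version uses the sign sketches of Charikar (2002), read against an unquantized query as in Zandieh et al. (2024).

**Distributed correlation.** Hadar et al. (2019) found the sharp communication cost of estimating one Gaussian correlation. Closest to us, Sahasranand and Tyagi (2020) consider a $k$-dimensional correlation vector. They show that testing it against zero takes $\Theta(k\varepsilon^{-2})$ bits, by projecting on a random direction, and that estimating the whole vector takes $\Theta(k^2\varepsilon^{-2})$ bits. To our knowledge, the cost of the *length* had not been located between these bounds, and no lower bound exceeded the one for testing.

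**Proof techniques.** Revealing a random number of variables to weaken dependence is due to Montanari (2008) and Raghavendra and Tan (2012). Rotating two copies by $45^\circ$ is a standard route to Gaussian optimality (Lieb, 1990; Geng and Nair, 2014). The link between operator monotone derivatives and supermodular trace functions is known in matrix analysis (Audenaert et al., 2010; Friedland and Gaubert, 2013). Our contribution is to extract such a trace function from an arbitrary summary and to tie its curvature to estimation error.

## 5 Examples

**The uncertainty score.** For $w\equiv1$, the function $g(a)=a$ is optimal and $C(w)=1/2$. Apply one summary to every normalized row of $\mathbf J$. By Minkowski's inequality, the score has root-mean-square error at most $\varepsilon\|\mathbf J\|_F^2$. A Jacobian with one nonzero row gives the converse. In the regime of Theorem 3.2, the score therefore costs $(1+o(1))k/(2\varepsilon^2)$ nats for every output dimension $t$.

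**A fixed detection threshold.** An out-of-distribution detector may need accuracy only near one value $a_0\in(0,1)$. If $w\le1$ and $w(a_0)=1$, then
$$C(w)\ge c(a_0):=\inf_{\lambda>-1,\ \lambda\ne0}\frac{(1+\lambda a_0)^2\,(\lambda-\ln(1+\lambda))}{\lambda^2}.$$
Indeed, (1) gives $\int_0^1(1-a)\ell_x(a)^{-2}da\ge c(a_0)\ell_x(a_0)^{-2}$, which we integrate against $\nu$. Scaling a single kernel $\ell_x^{-2}$ shows that $C(w)\to c(a_0)$ as the support of $w$ shrinks to $a_0$.

The minimized expression is $\frac12+(a_0-\frac13)\lambda+O(\lambda^2)$, so $c(a_0)<1/2$ for $a_0\neq1/3$. On the other hand, each kernel is convex and the density $2(1-a)$ has mean $1/3$. Jensen's inequality gives $c(1/3)=1/2$. Thus *accuracy near $a=1/3$ alone costs as much as accuracy everywhere*, and no other threshold has this property.

**One reply removes the logarithm.** Suppose the query holder may answer the pilot with $i=\lceil\log_2(1+\tilde a/\varepsilon^2)\rceil$. The encoder then sends $2^i$ probes of strength $2^{-i}\varepsilon^{-2}$, at cost at most $k/(2\varepsilon^2)$. When $\tilde a+\varepsilon^2$ is within a factor two of $a+\varepsilon^2$, their mean statistic has variance $O(\varepsilon^2(a+\varepsilon^2))$. As in Appendix A.2, this gives $r\pm O(\varepsilon)$ with probability $2/3$ from $O(k\varepsilon^{-2})$ bits. Interaction therefore saves an unbounded factor here, unlike in correlation testing.

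## 6 Conclusion

We determined the memory needed for the guarantee behind Sketched Lanczos, and for every continuous accuracy profile at large rank. In each case, stored Gaussian vectors are optimal to leading order.

**Limitations.** We count the stored summary, but not the seed or the working memory used to build it. The encoder is given an orthonormal basis, and queries must not depend on the seed. Our polynomial-time encoder attains the right order but not the sharp constant. We report no experiments.

## A Upper bounds

Let $\varrho$ be the largest of the ratios $V_j(a)/V_j(\tilde a)$ and their reciprocals. Given the pilot, the estimator (2) is unbiased, and
$$\operatorname{Var}(\bar a\mid\tilde a)\le\frac1{F(\tilde a)^2}\sum_j\frac{V_j(a)}{V_j(\tilde a)^2}\le\frac{\varrho}{F(\tilde a)}\le\frac{\varrho^2}{F(a)}.\tag{3}$$

To pass from $a$ to $r$, put $e=|\hat a-a|$. Then
$$|\hat r-r|\le\min\Big\{\sqrt e,\ \frac er,\ \frac e{2r}+\frac{e^2}{2r^3}\Big\}.\tag{4}$$
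The third bound follows from the second and the identity $2r(\hat r-r)=\hat a-a-(\hat r-r)^2$.

### A.1 Proof of the upper bound in Theorem 3.1(a)

In the error analysis, $o(1)$ refers to $m\to\infty$, uniformly in all other parameters.

**The pilot.** Before clipping, the pilot equals $(a+\varepsilon^2)Q-\varepsilon^2$ with $Q\sim\chi_m^2/m$. Every $V_j$ in Algorithm 1 is a multiple of $a+\tau$ or $(a+\tau)^2$ for some $\tau\ge\varepsilon^2$. Hence $\varrho\le\max\{Q,1/Q\}^2$. Since $Q\to1$ in probability and $\mathbb EQ^{\pm16}$ is bounded for large $m$, we have $\mathbb E\varrho^4=1+o(1)$.

Put $S^2=(\mathbb E\varrho^4)^{1/2}/F(a)$. Given the pilot, $\bar a-a$ is a quadratic polynomial in Gaussians. By hypercontractivity, its $L^4$ norm is at most three times its $L^2$ norm. Clipping only reduces the error, so (3) gives
$$\|e\|_{L^2}\le S,\qquad\|e\|_{L^4}\le3S.$$

**Case $a\ge\sqrt m\,\varepsilon^2$.** If $a\le\mu\varepsilon^2$, comparison with an integral gives
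$$F(a)\ge\sum_{j=1}^{\lceil m\mu\rceil}\frac1{2(a+2j\varepsilon^2)^2}\ge\frac1{4\varepsilon^2}\Big(\frac1{a+2\varepsilon^2}-\frac1{2m\mu\varepsilon^2}\Big)\ge\frac{1-3/\sqrt m}{4a\varepsilon^2}.$$
If $a>\mu\varepsilon^2$, then $\mu=k$, and the frame alone gives $F(a)\ge1/(4a\varepsilon^2)$.

In both situations $S\le(2+o(1))\varepsilon r$. Since $\varepsilon/r\le m^{-1/4}$, (4) yields
$$\|\hat r-r\|_{L^2}\le\frac S{2r}+\frac{9S^2}{2r^3}\le(1+o(1))\varepsilon.$$

**Case $a<\sqrt m\,\varepsilon^2$.** The $m$ extra probes give $F(a)\ge m/(2(a+\varepsilon^2)^2)$, so $S=O((a+\varepsilon^2)/\sqrt m)$. By (4), $\|\hat r-r\|_{L^2}\le\min\{S/r,\sqrt S\}$. Use the first term when $a\ge\varepsilon^2$ and the second otherwise. The result is $O(\varepsilon m^{-1/4})$.

**Size.** By (1), the total cost is at most
$$\frac k{4\varepsilon^2}\big(1+\ln\lceil m\mu\rceil\big)+\frac{(m+1)k}{\varepsilon^2}.$$
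Let $m\to\infty$ with $m=o(\ln\mu)$, shrink $\varepsilon$ by a factor $1-o(1)$, and apply Theorem 2.2. ∎

### A.2 Proof of the upper bound in Theorem 3.1(b)

For a unit vector $u$ and an integer $q\ge2$, take standard Gaussian vectors $z_1,\dots,z_q$ from the seed and store the signs of $\langle z_i,u\rangle$. The variables
$$y_i=\sqrt{\pi/2}\,\operatorname{sign}\langle z_i,u\rangle\,\langle z_i,v\rangle$$
are independent, with mean $c=\langle u,v\rangle$ and variance at most $\pi/2$. The average $\Gamma$ of $y_iy_{i'}$ over $i\ne i'$ thus has mean $c^2$ and variance $O(c^2/q+1/q^2)$.

We use independent copies of this construction as follows.

- **To replace a probe of strength $\lambda>0$,** draw $u$ uniformly from the unit sphere of the range of $U$, and take $q=1+\lceil k\lambda\rceil$. Then $\mathbb Ec^2=a/k$ and $\mathbb Ec^4\le3a^2/k^2$. So $k\Gamma$ has mean $a$ and variance $O(V_\lambda(a))$.
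- **To replace the frame,** sum $\Gamma$ over the columns $u=U_i$, with $q=1+\lceil\varepsilon^{-2}\rceil$. The sum has mean $a$ and variance $O(V_{\rm fr}(a))$.

Run Algorithm 1 with these statistics and a large constant $m$. It stores $O(k\varepsilon^{-2}\ln(2\mu))$ bits and runs in polynomial time.

By Chebyshev's inequality, $|\tilde a-a|\le(a+\varepsilon^2)/2$ with probability at least $0.9$, and then $\varrho\le4$. Both cases of A.1 give $1/F(a)=O(\varepsilon^2(a+\varepsilon^2))$. Inequality (3) holds up to a constant factor, so $e=O(\varepsilon(r+\varepsilon))$ with probability at least $0.8$. By (4), $|\hat r-r|=O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

### A.3 Proof of the upper bound in Theorem 3.2

**Reduction to finitely many strengths.** Fix $\delta>0$ and a feasible $g$ whose integral is at most $C(w)+\delta$. This value is finite, since a steep enough linear function is feasible. Finiteness rules out atoms of $\nu$ at $0$ and $1$.

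The function $\int\ell_x^{-2}d\nu$ is convex on $[0,1]$, possibly infinite at the endpoints. It therefore dominates $w$ at the endpoints too. Restricting $\nu$ to $[\eta,1-\eta]$ gives continuous functions that increase to it as $\eta\downarrow0$. By compactness, one of them exceeds $w-\delta$ everywhere.

Raise that function by $3\delta$ using an atom at $x=1/2$. Then approximate it uniformly within $\delta$, using a finitely supported measure on $(0,1)\setminus\{1/2\}$. For such $x$, the kernel $\ell_x^{-2}$ is a positive multiple of $1/V_\lambda$ with $\lambda=(2x-1)/(1-x)$. We obtain a finite sum with $c_i>0$ such that
$$F_0=\sum_i\frac{c_i}{V_{\lambda_i}}\ge w+\delta,\qquad\int_0^1(1-a)F_0(a)\,da\le C(w)+3\delta.$$

**The summary.** Store $\lceil c_i/\varepsilon^2\rceil$ probes of each strength $\lambda_i$. As a pilot, store $\lceil1/\varepsilon\rceil$ probes of strength $1$ and clip their mean statistic to $[0,1]$. By (1) and Theorem 2.2, the size is at most $(C(w)+3\delta+o(1))k/\varepsilon^2$.

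The $V_{\lambda_i}$ are positive and Lipschitz on $[0,1]$, so $\mathbb E\varrho^2=1+O(\sqrt\varepsilon)$ uniformly in $a$. By (3), the mean squared error is at most $(1+o(1))\varepsilon^2/(w(a)+\delta)$. Since $w$ is bounded, this meets the requirement for small $\varepsilon$. Let $\delta\to0$. ∎

## B Lower bounds

### B.1 Proof of the "Information profile" Lemma

Put $W_j=(M,R,X_1,\dots,X_j)$. For $j+d\le k$, define $\Phi_j$ and $\phi_j$ with $W_j$ in place of $W$. Then $\Phi$ is the average of $\Phi_0,\dots,\Phi_{n-1}$. All these quantities are finite, because
$$\mathrm I(W_j;X_{>j})=\mathrm I(M;X_{>j}\mid R,X_{\le j})\le H(M)\le B.\tag{5}$$

**Part 1.** The rows of $(X,YO)$ are independent centered Gaussian vectors, and both blocks are standard. Their joint law is determined by the cross-covariance $K$. This matrix vanishes outside its last $d$ rows and satisfies $K^\top K=O^\top AO$.

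Any two such matrices differ by an orthogonal map of the last $d$ coordinates. Applying that map to the columns of $X$ preserves the law of $X$. It also leaves the span and the first $j$ columns unchanged, and hence leaves $W_j$ unchanged.

**Part 2.** Write $\bar X=G_0+G_1+G_2+G_3$, with independent Gaussian summands whose row covariances are $A$, $H_1$, $H_2$ and $\mathbb I-A-H_1-H_2$.

The pair $(X,G_0)$ has the law of $(X,YA^{1/2})$, and the component of $Y$ along $\ker A$ is independent noise. So $\Phi_j(A)=\mathrm I(W_j;G_0)$. Moreover, $W_j$ depends on any subfamily of the $G_i$ only through its sum. Thus $\Phi_j(A+H_1)=\mathrm I(W_j;G_0,G_1)$, and similarly for the other terms.

By the chain rule and independence, the claim reads
$$\mathrm I(G_2;W_j,G_0,G_1)\ge\mathrm I(G_2;W_j,G_0)\ge0,$$
which holds by data processing.

**Part 3.** By part 2, $\phi_j$ is nondecreasing and midpoint convex, hence convex. Clearly $\phi_j(0)=0$. The last $k-j$ columns are independent and play symmetric roles, so (5) gives $(k-j)\phi_j(1)\le B$. Therefore
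$$\phi_j(a)\le aB/(k-j).\tag{6}$$

**Part 4.** By part 1 we may take $A=\operatorname{diag}(a_1,\dots,a_d)$. The columns of $Y$ are independent, so
$$\Phi_j(A)=\sum_i\mathrm I(Y_i;W_j,Y_{<i}).$$
The $i$-th term is at least $\phi_j(a_i)$. It is at most $\phi_{j+d-1}(a_i)$, by symmetry and data processing, because $Y_{<i}$ is a noisy copy of at most $d-1$ further columns of $X$.

Averaging over $j$ makes the excess telescope. By (6),
$$\frac1n\sum_{j=0}^{n-1}\big(\phi_{j+d-1}(a_i)-\phi_j(a_i)\big)\le\frac1n\sum_{j=n}^{n+d-2}\phi_j(a_i)\le\frac{(d-1)a_ib}{n}.$$
Summing over $i$ finishes the proof. ∎

### B.2 Proof of the "Accuracy forces curvature" Lemma

**One second difference.** Let $a\pm h\in[0,1]$ and $\zeta\ge2ab/n$. We claim that every $f(W,Y)$ with $|f|\le\kappa$ satisfies
$$\phi(a+h)-2\phi(a)+\phi(a-h)\ge\mathbb E_{a+h}f-\mathbb E_{a-h}f-\cosh(2\kappa)\,\mathbb E_af^2-\zeta-\exp(2\kappa)\sqrt{2\zeta}.\tag{7}$$

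Set
$$A=\begin{pmatrix}a&h\\h&a\end{pmatrix},\qquad O=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Let $\Pi$ be the law under which $Y_1,Y_2$ are independent given $W$, and each $(W,Y_i)$ has law $\mathbb P_a$.

Under $\mathbb P_A$, each $(W,Y_i)$ also has law $\mathbb P_a$, and $Y_1,Y_2$ are unconditionally independent. Lemma 3.3(4) gives
$$\mathrm{KL}(\mathbb P_A\|\Pi)=\mathrm I(Y_1;Y_2\mid W)=\Phi(A)-2\phi(a)\le\phi(a+h)-2\phi(a)+\phi(a-h)+\zeta.\tag{8}$$

Taking $h=0$ and using Pinsker's inequality, $\Pi$ is within $\sqrt{\zeta/2}$ of $\mathbb P_{a\mathbb I}$ in total variation. The latter law is invariant under $Y\mapsto YO$. This map therefore moves $\Pi$ by at most $\sqrt{2\zeta}$.

Put $D(W,Y)=f(W,Y_1)-f(W,Y_2)$. Under $\Pi$, the variable $D$ is symmetric, $|D|\le2\kappa$, and $\mathbb ED^2\le2\mathbb E_af^2$. Hence
$$\mathbb E_\Pi\exp D(W,YO)\le\mathbb E_\Pi\cosh D+\exp(2\kappa)\sqrt{2\zeta}\le1+\cosh(2\kappa)\mathbb E_af^2+\exp(2\kappa)\sqrt{2\zeta}.$$

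Since $O^\top AO=\operatorname{diag}(a+h,a-h)$, we also have
$$\mathbb E_AD(W,YO)=\mathbb E_{a+h}f-\mathbb E_{a-h}f.$$
The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|Q)\ge\mathbb E_PG-\ln\mathbb E_Q\exp G$. Apply it to (8) with $G=D(W,YO)$, and use $\ln(1+x)\le x$. This proves (7).

**Summing over the interval.** Clip $T$ to $[s,s+N\sigma]$, which does not increase its error there. Put $q=N^3$, $h=\sigma/N^2$ and $a_i=s+ih$. For $1\le i<q$, apply (7) at $a_i$ with
$$f=\frac{T-a_i}{N^2\sigma},\qquad\kappa=\frac1N,\qquad\zeta=N^{-12}.$$
We bound the terms of the sum over $i$ as follows.

- The left sides telescope. By convexity, their sum is at most $h(\phi'(a_q)-\phi'(a_0))$.
- The differences of means also telescope. Since $|\mathbb E_{a_i}T-a_i|\le\sigma$, their sum is at least $2(q-1)N^{-4}-4N^{-2}$.
- For each $i$, we have $\mathbb E_{a_i}f^2\le N^{-4}$ and $\cosh(2/N)\le1+3/N^2$.
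- For each $i$, the last two terms of (7) total at most $4N^{-6}$.

Multiplying the summed inequality by $N^2$ gives
$$\sigma\big(\phi'(a_q)-\phi'(a_0)\big)\ge(N-N^{-2})(1-3N^{-2})-4-4/N\ge N-6.\qquad∎$$

### B.3 Proof of the lower bounds in Theorem 3.1

**The Gaussian query.** Under $\mathbb P_a$, query the summary at $Y/\|Y\|$, and let $r_Y=\|U^\top Y\|/\|Y\|$. The pair $(U,Y)$ is independent of the seed, so the summary's guarantee applies. Its answer is a function of $(W,Y)$.

Since $X_k$ lies in the range of $U$ and $r_Y\le1$,
$$\sqrt p\,|r_Y-\sqrt a|\le\big|\|Y\|-\sqrt p\big|+\|U^\top Z\|+\big|\|X_k\|-\sqrt p\big|.$$
The three terms have second moments at most $2$, $k$ and $2$. Thus
$$\|r_Y-\sqrt a\|_{L^2}\le4\sqrt{k/p}.\tag{9}$$

**Part (a).** By (9), $\|\hat r-\sqrt a\|_{L^2}\le\varepsilon'$ for all $a$, where $\varepsilon'=(1+o(1))\varepsilon$. Fix an integer $N\ge7$ and set
$$n=\lfloor k/N\rfloor,\qquad r_i=i(N+1)\varepsilon',\qquad L=\lfloor\sqrt\mu/\ln\mu\rfloor.$$
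We may assume $b\le\varepsilon^{-2}\ln\mu$, since otherwise the bound already holds. As $\mu\le\varepsilon^{-2}$ and $\mu\le k$, it follows that
$$r_L\to0,\qquad 2r_L^2b/n=O_N(1/\ln\mu)\to0.$$

For $N\le i<L$, clip $\hat r$ to $[r_i,r_{i+1}]$ and square it. On $[r_i^2,r_{i+1}^2]$, this estimates $a$ with root-mean-square error at most $\sigma_i=2r_{i+1}\varepsilon'$. The interval has length at least $N\sigma_i$, because $(2i+1)(N+1)\ge N(2i+2)$.

Lemma 3.4 and the monotonicity of $\phi'\ge0$ now give
$$\phi'(r_L^2)\ge\sum_{i=N}^{L-1}\frac{N-6}{2(N+1)(i+1)\varepsilon'^2}=(1-o(1))\,\frac{N-6}{N+1}\cdot\frac{\ln\mu}{4\varepsilon'^2}.$$
By convexity, $b\ge\phi(1)\ge(1-r_L^2)\phi'(r_L^2)$. Also $B\ge(1-2/N)kb$. Since $N$ was arbitrary, part (a) follows.

**Part (b).** Take the median of a constant number of independent summaries, so that the failure probability is at most $1/256$. This multiplies the size by a constant.

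Set $N=7$ and $\varepsilon'=10\varepsilon$. By (9), the answer clipped to $[r_i,r_{i+1}]$ estimates every $\sqrt a$ in that interval with root-mean-square error at most
$$\varepsilon+4\varepsilon+8\varepsilon'/16=\varepsilon'.$$
The argument for part (a) uses only this property and $\varepsilon'=O(\varepsilon)$. It gives $B=\Omega(k\varepsilon^{-2}\ln\mu)$ whenever $\mu$ exceeds an absolute constant.

For smaller $\mu$, the testing bound suffices. Take $\sqrt a=100\varepsilon$ and reveal no columns. By (9) and Chebyshev's inequality, the event $\hat r>50\varepsilon$ has probability at least $0.95$ at $a$ and at most $0.05$ at $0$. The divergence between these two laws of $(W_0,Y)$ is $\phi_0(a)$. Pinsker's inequality and (6) give $1\le\phi_0(a)\le aB/k$, so $B=\Omega(k\varepsilon^{-2})$. ∎

### B.4 Proof of the lower bound in Theorem 3.2

Consider a sequence of valid summaries, in the stated regime, with $\varepsilon^2B/k\to c<\infty$. We show that $c\ge C(w)$.

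Take $n=\lceil\sqrt k/\varepsilon\rceil$. Then $n/k\to0$ and $n\varepsilon^2\to\infty$, so $\varepsilon^2b\to c$ and $b/n\to0$. By Lemma 3.3(3) and Helly's selection theorem, a subsequence of $\varepsilon^2\phi$ converges pointwise on $[0,1]$. Its limit $\psi$ is convex and nondecreasing, with $\psi(0)=0$ and $\psi(1)\le c$.

**The derivative is operator monotone.** For every fixed $d$, parts 2 and 4 of Lemma 3.3 pass to the limit:
$$\operatorname{Tr}\psi(A+H_1+H_2)-\operatorname{Tr}\psi(A+H_1)\ge\operatorname{Tr}\psi(A+H_2)-\operatorname{Tr}\psi(A).\tag{10}$$

Let $\psi_\eta$ be the convolution of $\psi$ with a smooth even probability density supported in $[-\eta,\eta]$. Averaging (10) over the shifts $A-x\mathbb I$ shows that $\psi_\eta$ satisfies (10) for spectra in $(\eta,1-\eta)$. Put $H_2=\tau zz^\top$, divide by $\tau$, and let $\tau\downarrow0$. This gives
$$z^\top\psi_\eta'(A+H_1)z\ge z^\top\psi_\eta'(A)z\qquad\text{for all }z.$$

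As $\eta\to0$, the functions $\psi_\eta'$ converge pointwise to the average $g$ of the two one-sided derivatives of $\psi$. Hence $g$ is operator monotone on $(0,1)$. By Theorem 2.3 it is differentiable, and so $\psi'=g\ge0$. Derivatives of convex functions converge wherever the limit is differentiable. Thus $\varepsilon^2\phi'\to g$ on $(0,1)$.

**It is feasible.** Fix $0<s<s'<1$ and $0<w_0<\min_{[s,s']}w$. Choose $w_1>w_0$ such that $w\ge w_1$ on a fixed neighborhood of $[s,s']$.

By (9), $\|r_Y^2-a\|_{L^2}=o(\varepsilon)$ uniformly in $a$. For $a\in[s,s']$, the value $r_Y^2$ therefore leaves that neighborhood with probability $o(\varepsilon^2)$. Since $\hat a\in[0,1]$, we eventually have, throughout $[s,s']$,
$$\|\hat a-a\|_{L^2}\le\varepsilon/\sqrt{w_1}+o(\varepsilon)\le\sigma:=\varepsilon/\sqrt{w_0}.$$

Fix $N\ge7$, and apply Lemma 3.4 to $\lfloor(s'-s)/(N\sigma)\rfloor$ consecutive intervals. Its hypothesis holds eventually because $b/n\to0$. Multiplying by $\varepsilon^2$ and taking the limit gives
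$$g(s')-g(s)\ge(1-6/N)\,w_0\,(s'-s).$$
Let $N\to\infty$, then $w_0\uparrow\min_{[s,s']}w$, then $s'\downarrow s$. We obtain $g'(s)\ge w(s)$ wherever $w(s)>0$. Elsewhere this inequality is automatic.

So $g$ is feasible, and by Tonelli's theorem
$$C(w)\le\int_0^1(1-a)g'(a)\,da=\int_0^1\big(g(a)-g(0^+)\big)\,da\le\psi(1)\le c.\qquad∎$$
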